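# Item-Specific Bounds for Semi-Random Noisy Sorting on Fixed Comparison Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy sorting is the problem of ranking $n$ items from pairwise comparisons that are each correct with probability at least $\frac12+\lambda$. We study it when the compared pairs form a fixed graph, the ranking is uniformly random, and a helpful adversary may correct wrong outcomes. For every graph and every item, we bound the minimax rank error above and below by the same functional of two graph distances. The bounds agree up to a factor $n^{o(1)}$, item by item and in Kendall's tau, on locally expanding graphs and under monotone non-uniform sampling. In contrast to uniform sampling, the adversary can change the exponent of the rate. On a band graph of degree $\Theta(\sqrt n)$ the minimax error is $n^{-1/3+o(1)}$, whereas $n^{-3/8+o(1)}$ is attainable if the wrong outcomes are left in place.

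## I. Introduction

Noisy sorting asks for a ranking of items when each comparison favors the better item by a constant margin [1]. No parametric form is imposed on the outcomes. Mao, Weed and Rigollet [2] found the minimax rate when pairs are sampled uniformly. They noted that this rate is unchanged in the *semi-random* model, where an adversary may correct any wrong outcome. They left open the sharp rates when the compared pairs obey structural constraints.

Such constraints are common. Teams play mostly within their region, and popular products are compared far more often than obscure ones. The accuracy of an item's rank should then depend on where the item sits in the comparison graph. The known guarantee for fixed graphs [3] averages over items, depends only on the degrees, and requires identical noise on all pairs.

We ask two questions. Which feature of the graph determines the error of a given item? Is a helpful adversary still harmless?

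We show that the error is governed by volume growth in a metric built from core numbers. Each step away from the target adds a bias controlled by the adversary, and each additional item reached reduces the sampling error. Our estimator balances the two separately for each target. The lower bound shows that the biases really can add up, so the answer to the second question is no.

Our upper and lower bounds hold for every graph. They match up to $n^{o(1)}$ on the classes in Section IV, but not on all graphs. The results are statistical, since the sorting subroutine uses exhaustive search.

### A. Related Work

Braverman and Mossel [1] introduced the model and analyzed the complete graph by local rearrangement arguments, which we adapt to sparse expanders. The closest work is that of Pananjady et al. [3]. They show that a worst-case ranking cannot be estimated on most sparse graphs, and they introduce the average-case design used here. Under identical noise, they bound the normalized Kendall error of the Borda count by a constant times $\frac1n\sum_v\deg(v)^{-1/2}$. This is tight for the worst graph with given degree statistics. Up to $n^{o(1)}$, we extend their bound to semi-random noise on every graph, and we improve it polynomially on expanders, bands and grids.

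For parametric models such as Bradley–Terry, the error is governed by the graph Laplacian and its effective resistances [8], [9], [10]. Resistance reflects the cancellation of independent errors along a path. Our adversary prevents this cancellation, and path length takes the place of resistance.

Semi-random models go back to [4]. In community detection, a helpful adversary shifts the recovery threshold [5]. The work [6] approximates the feedback arc set objective on semi-random instances, and [7] treats an adversary who adds edges in the Bradley–Terry model. Neither gives rank errors in our setting.

## II. Problem setup

*Notation:* The margin $\lambda\in(0,\frac12)$ is fixed and $n$ is large. The symbols $\lesssim,\asymp$ hide constants. We write $a\preceq b$ if, for every $\delta>0$, we have $a\le n^\delta b$ once $n\ge n_0(\delta,\lambda)$, uniformly over graphs and items. We write $a\approx b$ if $a\preceq b\preceq a$. The number of edges between $S$ and $T$ is $e(S,T)$, and $\operatorname{vol}S$ is the sum of the degrees in $S$. Set $\Lambda=e^{\sqrt{\log n}}$ and $\tau=\log^2n$.

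### A. Semi-Random Comparison Model

The items are the vertices of a known graph $G=(V,E)$. They have latent positions $x_v$, i.i.d. uniform on $[0,1]$. The normalized ranks $q_v=\frac1n\#\{u:x_u\le x_v\}$ therefore form a uniformly random ranking.

Each edge reports the order of its endpoints, correctly with probability $\frac12+\lambda$, independently. An adversary who sees $x$ and the reports may then correct any wrong ones. This covers unknown, unequal success probabilities of at least $\frac12+\lambda$. The positions are only a device, since an adversary who knows the ranking can sample them.

We study the minimax risks
$$R_v=\inf_{\hat q_v}\sup_{\text{adversary}}\mathbb E|\hat q_v-q_v|,\qquad R_{\rm KT}=\inf_{\text{ranking}}\sup_{\text{adversary}}\frac{\mathbb E[\#\text{inverted pairs}]}{n^2}.$$

### B. Two Distances on the Graph

The *$k$-core* is the largest subgraph of minimum degree at least $k$. The *core number* $c(v)$ is the largest $k$ whose core contains $v$, with $c(v)=1$ for isolated items. Give the edge $uw$ length $1/\min\{c(u),c(w)\}$. Let $d^-$ be the resulting shortest-path metric, truncated at $1$.

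A *patch of strength $k\geq1$* is a subgraph $H$ with minimum degree at least $k$ and conductance at least $1/\Lambda$. The conductance condition means that $e(S,S^c)\ge\min\{\operatorname{vol}S,\operatorname{vol}S^c\}/\Lambda$ for every cut of $H$. The *span* of the patch is the set of items with at least $k$ neighbors in $V(H)$.

A *chain* from $u$ to $w$ is a sequence of patches with strengths $k_1,\dots,k_m$ and spans $V_1\ni u,\dots,V_m\ni w$. Its cost is
$$\sum_{i\le m}\frac1{k_i}+\sum_{i<m}\frac1{|V_i\cap V_{i+1}|}.$$
Let $d^+(u,w)$ be the least cost, truncated at $1$, and set $d^+(u,u)=0$.

For $d\in\{d^-,d^+\}$, define
$$\varepsilon_v(d)=\min_{\omega}\Big\{\sum_u\omega_u\,d(v,u)+\big\|\omega-\tfrac1n\mathbf 1\big\|_2\Big\},\tag{1}$$
where $\omega$ ranges over probability vectors on $V$.

## III. Algorithm: relayed Borda count

Let $\mathtt{Sort}(H)$ be a subroutine that orders the span of a patch $H$. For a target $v$, the algorithm has two steps.

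1. **Relay.** For each $u\ne v$ with $d^+(v,u)<1$, sort the patches of a cheapest chain from $v$ to $u$. Start with the marker $v_0=v$. For $i<m$, let $v_i$ be a member of $V_i\cap V_{i+1}$ nearest to $v_{i-1}$ in the $i$th order. Set $I_u=1$ if $u$ precedes $v_{m-1}$ in the last order. Set $I_v=1$, and set all remaining $I_u$ to $0$.
2. **Count.** Output $\hat q_v=\sum_u\omega_uI_u$, where $\omega$ solves (1) for $d^+$.

We implement $\mathtt{Sort}$ as follows. Keep only the edges of a maximum cut of $H$. Choose any order of $V(H)$ that passes the two tests below, or an arbitrary order if none does.

* **(T1)** Whenever a set $A$ entirely precedes a set $B$, the reports between them that contradict the order outnumber those that agree with it by at most $\tau(|A|+|B|)$.
* **(T2)** Moving a set $S$, while keeping the order of the other items, increases the number of agreeing reports by at most $\tau|S|$.

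Finally, insert each remaining item of the span at a place that agrees with the largest number of its reports against $V(H)$.

### A. Illustrating example

Let $B(v,r)=\{u:d(v,u)\le r\}$. Above the level $n^{-1/2}$, solving (1) amounts to choosing a radius.

**Lemma 1.** *We have $\varepsilon_v(d)\ge\frac14\min_{u\ne v}d(v,u)$, and*
$$\varepsilon_v(d)\le\min_{r\ge0}\big\{r+|B(v,r)|^{-1/2}\big\}\le 4\varepsilon_v(d)+2n^{-1/2}.$$

*Proof.* For the first claim, either $\omega_v\le\frac34$ or the norm in (1) is at least $\frac14$. Uniform weights on a set $B$ give that norm the value $\sqrt{1/|B|-1/n}$, which proves the left inequality. The optimal $\omega$ puts mass at least $\frac12$ on $B(v,2\varepsilon_v)$. Hence $\frac12|B(v,2\varepsilon_v)|^{-1/2}\le\|\omega\|_2\le\varepsilon_v+n^{-1/2}$. ∎

The *band graph* has $s=\sqrt n$ blocks of $s$ items, arranged on a path. Two items are compared if their blocks are equal or adjacent. Relaying across $j$ blocks costs about $j/s$ and reaches about $js$ items. The best choice is $j\asymp s^{1/3}$, which gives error $s^{-2/3}$. The ordinary Borda count corresponds to $j=1$ and error $s^{-1/2}$. Using every block gives a vacuous bound.

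## IV. Theoretical Guarantees

### A. Upper bound for our algorithm

**Theorem 1.** *For every graph, item and adversary, $\mathbb E|\hat q_v-q_v|\preceq\varepsilon_v(d^+)$. Sorting the estimates gives $R_{\rm KT}\preceq\frac1n\sum_v\varepsilon_v(d^+)$.*

The algorithm does not need to know $\lambda$.

### B. Minimax lower bound

**Theorem 2.** *For every graph and item, $R_v\succeq\varepsilon_v(d^-)$. Moreover, $R_{\rm KT}\succeq\frac1n\sum_v\varepsilon_v(d^-)$.*

The adversary in the proof only chooses a set of edges to make noiseless. It makes this choice without looking at the reports.

Call $G$ *locally expanding* if the following holds for every $k>\Lambda$ and every $v$ in the $k$-core: the items within two hops of $v$ in the $k$-core lie in the span of one patch of strength $k/\Lambda$.

**Corollary 1.** *If $G$ is locally expanding, then*
$$R_v\approx\varepsilon_v(d^-)\ \text{ for every }v,\qquad R_{\rm KT}\approx\frac1n\sum_v\varepsilon_v(d^-).$$

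*Proof.* It suffices to show that $d^+\le(\Lambda+1)d^-$. Take a path $v_0,\dots,v_m$ with edge lengths $1/k_i$. Since $d^+\le1$, we may assume that all $k_i>\Lambda$. Use the patch supplied for $(v_{i-1},k_i)$ as the $i$th link of a chain. Spans $i$ and $i+1$ both contain the neighbors of $v_i$ in the $c(v_i)$-core, and there are at least $k_i$ of these. The chain thus costs at most $(\Lambda+1)\sum_i1/k_i$. ∎

For example, every $k$-regular expander has $R_v\approx1/k$. Without any assumption on the graph, we still have the following.

**Theorem 3.** *For every graph and item,*
$$c(v)^{-1}\preceq R_v\preceq c(v)^{-1/2},\qquad R_{\rm KT}\preceq\frac1n\sum_v\max\{1,\deg(v)\}^{-1/2}.$$

Thus an item can be ranked with polynomially small error if and only if its core number is polynomially large. A large degree is not enough, as the center of a star shows.

### C. Example: block-structured graphs

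Place blocks of items on the nodes of a bounded-degree graph, with adjacent blocks of comparable size. Compare two items if their blocks are equal or adjacent.

The core number of an item is of the order of its block size. The blocks within two steps of a given block induce a subgraph of constant conductance, so Corollary 1 applies. Consider a $D$-dimensional grid of blocks of size $s$, with $D$ fixed and side length at least a large multiple of $s^{1/(D+2)}$. Lemma 1 gives
$$R_v\approx R_{\rm KT}\approx s^{-(D+1)/(D+2)}.$$
The band graph therefore has rate $n^{-1/3}$. Removing the adversary makes the problem polynomially easier.

**Proposition 1.** *On the band graph with no adversary and known $\lambda$, there are estimators with $\mathbb E|\hat q_v-q_v|\preceq n^{-3/8}$ for all $v$. The same bound holds for the normalized Kendall error.*

### D. Example: monotone sampling

Let $V=[n]$, and compare each pair $uw$ independently with probability $P_{uw}$. Assume that $P$ is symmetric and nonincreasing in each index. Put
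$$h_u=\max\big\{1,\ \max_j\,jP_{j,\max\{u,j\}}\big\}.$$
This sampling model and this index are those of Xi, Yu and Chen [11] for matrix completion. We show in Appendix C that, with high probability,
$$d^-(u,w)\approx d^+(u,w)\approx h_u^{-1}+h_w^{-1}\qquad(u\ne w).\tag{2}$$
Hence Theorems 1 and 2 match for every such $P$. In particular,
$$R_v+n^{-1/2}\approx h_v^{-1}+\min_j\big\{h_j^{-1}+j^{-1/2}\big\}.$$

## V. Key ideas of proof

### A. Sorting a patch

Relaying requires accuracy for every item of a patch, because the markers depend on the data.

**Theorem 4.** *Fix $\delta>0$ and a patch of strength $k$. With probability at least $1-n^{-9}$, whatever the adversary does, $\mathtt{Sort}$ correctly orders all pairs in the span with $|x_u-x_w|>n^\delta/k$.*

Test (T1) aligns the medians of the output with the truth. If some items are still far from their places, we pull them partway back. This creates no new inversion, and by expansion it repairs many edges, contradicting (T2).

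### B. Hiding a drift

Call $\phi:V\to[-1,1]$ *admissible* if it is 1-Lipschitz for $d^-$. We shift each item in proportion to $\phi_u$. The total shift can be large, while neighbors barely move relative to each other. The comparisons at risk of changing form clusters of bounded size. On each cluster, the adversary cancels the change in the law of the reports exactly.

**Theorem 5.** *Fix $\delta>0$. There are $\kappa\ge n^{-\delta}$ and adversaries $\mathcal A_\phi$, one for each admissible $\phi$, with the following property. Let $\phi,\phi'$ be admissible, and suppose $\Delta=\phi'-\phi$ satisfies $\|\Delta\|_2\le1$. Then the risks $r_\phi,r_{\phi'}$ of any estimator of $q_v$ against these adversaries satisfy*
$$r_\phi+2r_{\phi'}\ge\frac\kappa6\Big(\Delta_v-\frac1n\sum_u\Delta_u\Big)-o(\kappa)\Big(|\Delta_v|+\frac{\|\Delta\|_1}n\Big)-2n^{-10}.$$

The two constraints on the drift correspond to the two terms of (1). The Lipschitz constraint hides it from the comparisons, and the $\ell_2$ constraint keeps it plausible under the uniform prior.

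## VI. Discussion

We determined the item-specific and Kendall rates of semi-random noisy sorting, up to $n^{o(1)}$, for locally expanding graphs and for monotone sampling. We also showed that correcting errors can worsen the exponent of the rate.

Three questions remain. The distances $d^-$ and $d^+$ differ polynomially on some graphs, such as two cliques joined by a matching, and we do not identify the rate there. Our subroutine does not run in polynomial time. Finally, we do not know whether the factors $n^{o(1)}$ can be made polylogarithmic.

## Appendix A: Technical Lemmas

For an edge set $F$, let $\xi(F)$ be the number of correct reports in $F$ minus the number of wrong ones. Corrections only increase $\xi$. If $F$ is determined by $x$, Hoeffding's inequality therefore gives
$$\mathbb P[\xi(F)<\lambda|F|-t]\le e^{-2\lambda t}.\tag{3}$$

We also use the *peeling order* [12], obtained by repeatedly deleting a vertex of minimum degree. Core numbers are nondecreasing along it, and each $u$ has at most $c(u)$ later neighbors.

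**Lemma 2 (Insertion).** *Fix $u$, a set $N$ of $k$ of its neighbors, and $\rho\ge(\log^3n)/k$. With probability at least $1-n^{-11}$, the following holds for all values $y_w$ with $|y_w-x_w|\le\rho$ on $N$. If placing $u$ at $t\in[-2\rho,1+2\rho]$ among the $y_w$ maximizes the number of agreeing reports, then $|t-x_u|\le C\rho/\lambda$.*

*Proof.* We may assume $\rho\le1$. By Chernoff's bound, every subinterval of $[0,1]$ of length $\rho$ contains between $\rho k/2$ and $2\rho k$ members of $N$. Let $F$ consist of the edges $uw$, $w\in N$, with $x_w$ between $x_u$ and $t$. There are at most $n$ such sets, so (3) gives $\xi(F)\ge\lambda|F|-\tau$ for all of them.

Set aside the at most $8\rho k$ neighbors with $x_w$ within $\rho$ of $x_u$ or $t$. On the other edges, moving $u$ from $t$ to $x_u$ repairs those in $F$ and changes nothing else. Optimality gives $0\ge\lambda|F|-\tau-16\rho k$. Now use $|F|\ge(|t-x_u|-3\rho)k/2$. ∎

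**Lemma 3 (Expansion between bins).** *Let $(L,R)$ be a bipartite graph with $m$ edges and minimum degree at least $k$. Suppose its normalized adjacency matrix has second singular value at most $1-\gamma$, where $\gamma=1/(8\Lambda^2)$. Put $\zeta=\gamma/100$. Split $[0,1]$ into bins of equal width $\rho\ge n^\delta/k$, and let $L_i,R_i$ be the items in bin $i$. With probability at least $1-n^{-11}$:*

*(a) every $u$ has $(1\pm\zeta)\rho\deg(u)$ neighbors in every bin, so all $L_i,R_i$ have volume $(1\pm\zeta)\rho m$;*

*(b) all $S\subseteq L_i$ and $T\subseteq R_j$ of volume at most $0.6\rho m$ satisfy $e(S,T)\le(1-\frac\gamma3)\rho\sqrt{\operatorname{vol}S\operatorname{vol}T}$.*

*Proof.* Part (a) is Chernoff's bound. For (b), let
$$M_{uw}=\frac{\mathbf 1\{u\sim w\}-\gamma\deg(u)\deg(w)/m}{\sqrt{\deg(u)\deg(w)}},\qquad u\in L,\ w\in R.$$
Then $\|M\|\le1-\gamma$. All degrees are at most $m/k$, so $|M_{uw}|\le1/k$, and rows and columns have squared norm at most $4/k$.

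The matrix Chernoff bound [13] concerns independent positive semidefinite matrices of dimension at most $n$ and norm at most $b$. If their expected sum has norm at most $\mu$, then their sum has norm at most $(1+\zeta)\mu$, except with probability $ne^{-\zeta^2\mu/(3b)}$.

Apply it to the outer products of the columns in $R_j$, with $b=4/k$. This gives $\|M_{L,R_j}\|^2\le(1+\zeta)(1-\gamma)^2\rho$. By the scalar bound, the rows of $M_{L,R_j}$ have squared norm at most $8\rho/k$. The set $L_i$ is independent of $R_j$, so a second application gives $\|M_{L_i,R_j}\|\le(1+\zeta)(1-\gamma)\rho$. All failure probabilities are superpolynomially small. Finally,
$$e(S,T)\le\big(0.6\gamma+(1+\zeta)(1-\gamma)\big)\rho\sqrt{\operatorname{vol}S\operatorname{vol}T}.\qquad∎$$

## Appendix B: Proofs for Section V

### A. Proof of Theorem 4

We prove the claim with $3\delta$ in place of $\delta$, so we may assume $k>n^{3\delta}$.

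A maximum cut $(L,R)$ retains at least half the edges of every cut of $H$. Otherwise, switching the sides of one part of that cut would enlarge it. After halving $k$, Cheeger's inequality shows that Lemma 3 applies.

Use $J=\lfloor k/n^\delta\rfloor$ bins, so $\rho=1/J$. Multiply all positions by $J$, so that bin $i$ is $(i-1,i]$.

**Noise.** By (3) and a union bound, $\xi(F)\ge\lambda|F|-\tau p$ holds for all $p\ge1$ and all $F$ of two kinds:

* the edges between two disjoint sets of total size $p$;
* the edges on which two orders differ, where both are obtained from the true order by moving the same $p$ items.

Indeed, each family has at most $n^{3p}$ members. In particular, the true order passes both tests. Let $y$ be any order that passes them, represented by distinct real values.

**Step 1: medians.** Let $\ell_i$ and $r_i$ be degree-weighted medians of $y$ on $L_i$ and $R_i$, each attained at an item. We claim that $\ell_i<r_j$ whenever $i<j$.

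Suppose not. Put $S=\{u\in L_i:y_u\ge\ell_i\}$ and $T=\{w\in R_j:y_w>r_j\}$. Since degrees are at most $m/k=o(\rho m)$,
$$(1-\zeta)\rho m/2\le\operatorname{vol}S\le0.6\rho m,\qquad\operatorname{vol}T\le(1+\zeta)\rho m/2.$$
Lemma 3 then gives $e(S,R_j\setminus T)\ge\gamma\rho^2m/8$.

The order $y$ places $R_j\setminus T$ before $S$, and the truth does the opposite. The two sets contain at most $3\rho m/k$ items. Test (T1) and the noise bound yield $\lambda\gamma\rho k\le48\tau$, which is false. This proves the claim. By symmetry, $r_i<\ell_j$ as well.

Reparametrize $y$ monotonically into $(0,J+1)$ so that $\ell_1,r_2,\ell_3,\dots$ become $1,2,3,\dots$, and so that no $y_u-x_w$ is an integer. Both medians of bin $i$ now lie in $(i-2,i+2)$. Hence the items with $y-x>3$ carry at most half the volume of each $L_i$ and $R_i$. The same holds for the items with $y-x<-3$.

**Step 2: scales.** Let $N(t)=\operatorname{vol}\{u:|y_u-x_u|>t\}\le n^2$. Suppose for contradiction that $N(n^\delta)\ge1$. Put
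$$M=\lceil4/\delta\rceil,\qquad Q=\lfloor n^{\delta/(2M)}\rfloor,\qquad\Gamma=4\lceil3\zeta^{-1}\log n\rceil+1=n^{o(1)}.$$
We apply the pigeonhole principle three times.

* Some $a_0=Q^{2j}$ with $j<M$ has $N(a_0)\le n^{\delta/2}N(a_0Q^2)$.
* Some $a=a_0Q\Gamma^i$ with $\Gamma a\le a_0Q^2$ has $N(a)\le n^{o(1)}N(\Gamma a)$, because the number of choices of $i$ tends to infinity.
* Some $A=a(1+4i)$ with $A+4a\le\Gamma a$ has $N(A)\le(1+\zeta)N(A+4a)$.

In particular,
$$a\ge Qa_0,\qquad N(a)\le n^{o(1)}N(A),\qquad N(a_0)\le n^{\delta/2}N(A).\tag{4}$$

**Step 3: pulling back.** Let $z_u$ be the median of $x_u-a$, $y_u$ and $x_u+a$. If $x$ and $y$ agree on a pair, then so does $z$. Therefore, on the set $F$ of edges that $y$ and $z$ order differently, $y$ is wrong and $z$ is right.

Let $S_i$ be the items of bin $i$ with $y-x>A+4a$, and let $T_i$ be those with $y-x>A$. Fix an integer $s\in(2a,3a]$. If $S_i$ is nonempty, then $i+s\le J$. For $u\in S_i$ and $w$ in bin $i+s$ but outside $T_{i+s}$,
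$$y_w\le x_w+A<y_u,\qquad z_w\ge x_w-a>x_u+a=z_u.$$
So every such edge $uw$ lies in $F$. Apply Lemma 3 to both sides of the bipartition. The number of these edges is at least
$$(1-\zeta)\rho\operatorname{vol}S_i-(1-\tfrac\gamma3)\rho\,\frac{\operatorname{vol}T_i+\operatorname{vol}T_{i+s}}2.$$
Sum over $i$ and $s$, and repeat for negative displacements. Each edge is counted at most twice, so
$$2|F|\ge a\rho\big[(1-\zeta)N(A+4a)-(1-\tfrac\gamma3)N(A)\big]\ge a\rho\gamma N(A)/4.\tag{5}$$

**Step 4: comparison with the reports.** Let $U=\{u:|y_u-x_u|>a_0\}$, so that $|U|\le N(a_0)/k$. Replace both $y$ and $z$ by $x$ outside $U$. Let $\tilde F$ be the set of edges on which the two resulting orders differ. The noise bound applies to $\tilde F$ with $p=|U|$.

An edge of $F\triangle\tilde F$ joins an item $u$ with $z_u\ne y_u$ to an item $w$ with $x_w$ within $a_0$ of $y_u$ or $z_u$. Lemma 3(a) gives $|F\triangle\tilde F|\le12a_0\rho N(a)$.

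Passing from $y$ to $z$ moves only items of $U$ and gains $\xi(F)$ agreements. By (T2),
$$\tau|U|\ge\xi(F)\ge\lambda|F|-2|F\triangle\tilde F|-\tau|U|.$$
Together with (5), this gives
$$\lambda\gamma aN(A)/8\le24a_0N(a)+2\tau N(a_0)/(\rho k).$$
Since $\rho k\ge n^\delta$, this contradicts (4).

Thus, in the original units, $|y_u-x_u|\le n^\delta\rho\lesssim n^{2\delta}/k$ on $V(H)$. Lemma 2 extends this bound to the span, at the cost of a constant factor. ∎

### B. Proof of Theorem 5

Assume $\delta<1$. Put $\alpha=\delta/8$, $K=\lceil n^\alpha\rceil$ and $B=\lceil n^{\alpha^3}\rceil$.

**Step 1: layers.** We peel in parallel, as in [14]. For $\ell=0,1,\dots$ in turn, delete the items with $K^\ell\le c(u)<K^{\ell+1}$ in rounds. Each round deletes those whose current degree is at most $2K^{\ell+2}$.

Let $U$ be the part of this class that remains before a round. By the peeling order, fewer than $K^{\ell+1}|U|$ current edges meet $U$. So fewer than $|U|/K$ of its items survive the round.

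The rounds therefore split $V$ into layers $1,\dots,J$, with $J\le4/\alpha^2$. Let $D_j$ be the degree threshold used for layer $j$, which is nondecreasing in $j$. An item of layer $j$ has at most $D_j$ neighbors in layers $j$ and above. Assign each edge to the earlier layer of its two endpoints. An edge of layer $j$ has length at most $2K^2/D_j$.

**Step 2: drift.** For each item of layer $j$, divide $[0,1]$ into cells of width $g_j=1/(D_jB^j)$. Put $\kappa=1/(2K^2B^{J+1})$, so that $n^{-\delta}\le\kappa\le n^{-2\alpha}$.

Let $b_u$ interpolate $b(t)=t(1-t)$ linearly on the cells of $u$. Define the increasing bijection
$$T_u^\phi(t)=t+\kappa\phi_ub_u(t).$$
Write $x_u=T_u^\phi(z_u)$. Suppose that the $z_u$ are independent, with densities that are at most $2$ and constant on cells. This holds when $x$ is uniform.

For an edge $uw$ of layer $j$, admissibility and the interpolation error $g_j^2/4$ give $\|T_u^\phi-T_w^\phi\|_\infty\le g_j/B$. Hence
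$$\operatorname{sgn}(x_u-x_w)=\operatorname{sgn}(z_u-z_w)\quad\text{unless }|z_u-z_w|\le2g_j/B.\tag{6}$$

**Step 3: clusters.** Call an edge of layer $j$ *close* if the cells containing $z_u$ and $z_w$ have centers within $2g_j$. By (6), the cells determine the true sign of every other edge, independently of $\phi$.

Link two close edges of layer $j$ if they share an endpoint in layer $j$. Call the resulting components *clusters*. A cluster with at least $s$ vertices contains a tree on $s$ vertices, grown by attaching each new vertex to a vertex of layer $j$. There are at most $(sD_j)^{s-1}$ such trees per root, and each is present with probability at most $(12g_j)^{s-1}$.

Take the constant $s=\lceil12/\alpha^3\rceil+1$. Except with probability $n(12s/B)^{s-1}\le n^{-10}$, every cluster has at most $s^2$ edges. Call such a configuration of cells *good*. The adversary acts only on close edges, and only in good configurations.

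**Step 4: exact cancellation.** Fix the cells and a cluster of layer $j$. Let $\nu$ be the law of its true signs, given the exact positions in later layers. Let $\nu_0$ be the law of the signs of $z_u-z_w$ when the layer-$j$ endpoints are uniform in their cells and the later endpoints sit at their cell centers.

The law $\nu_0$ depends only on the cells. Later cells have width at most $g_j/B$, so (6) gives $\mathrm{TV}(\nu,\nu_0)\le5s^2/B$.

Let $\eta=\frac12-\lambda$, and let the channel $W$ flip each sign independently with probability $\eta/2$. Given the true signs $\sigma$, the adversary makes the reports $y$ on the cluster have law
$$W(y\mid\sigma)+(\nu_0W)(y)-(\nu W)(y).\tag{7}$$

To see that it can, consider making a subset of the cluster noiseless. The resulting laws, one for each subset, are tensor products of the vectors $(1,0)$ and $(1-\eta,\eta)$, so they form a basis. Their uniform average is $W(\cdot\mid\sigma)$. The vector (7) has sum $1$ and lies within $o(1)$ of this average, in bounded dimension. It is therefore a convex combination of these laws.

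Applying this rule independently to each cluster defines $\mathcal A_\phi$. The rule does not depend on the law of the cells.

Averaging (7) over $\sigma\sim\nu$ gives exactly $\nu_0W$. Distinct clusters of layer $j$ have disjoint sets of layer-$j$ endpoints. So, given the cells and all later positions and reports, the reports of layer 1 have a law that depends only on the cells. Integrate out layer 1, then layer 2, and so on. We conclude that, **given good cells, the law of all the reports does not depend on $\phi$.**

**Step 5: two worlds.** In the first world, $x$ is uniform, $z_u=(T_u^\phi)^{-1}(x_u)$, and the adversary is $\mathcal A_\phi$. In the second, the positions are $x'_u=T_u^{\phi'}(z_u)=:S_u(x_u)$, and the adversary is $\mathcal A_{\phi'}$. The cells have the same law in both worlds. By Step 4, the laws of the reports are within $n^{-10}$ in total variation.

Uniformly in $u$ and $t$, we have $S_u(t)=t+\kappa\Delta_u(b(t)+o(1))$. For $u\ne v$, it follows that
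$$\mathbb P[x'_u<x'_v]-\tfrac12=\int_0^1\big(S_u^{-1}(S_v(t))-t\big)dt=\tfrac\kappa6(\Delta_v-\Delta_u)+o(\kappa)(|\Delta_u|+|\Delta_v|).\tag{8}$$
Summing (8) over $u$ and dividing by $n$ gives the difference between the means of $q_v$ in the two worlds. An estimator clipped to $[0,1]$ has the same mean in both, up to $n^{-10}$. So its two risks sum to at least that difference minus $n^{-10}$.

It remains to pass from the second world to the uniform prior. The density of $x'$, evaluated at $x'$, is $\prod_u1/S_u'(x_u)$. The variables $S_u'(x_u)-1$ are independent, centered and bounded by $2\kappa|\Delta_u|$. Since $\|\Delta\|_2\le1$, Hoeffding's inequality shows that the density exceeds $2$ with probability at most $e^{-\Omega(1/\kappa^2)}\le n^{-10}$. The risk in the second world is thus at most $2r_{\phi'}+n^{-10}$. ∎

## Appendix C: Proofs for Section IV

For any ranking with normalized ranks $\hat q$, the normalized Kendall error lies between $\frac1{2n}\|\hat q-q\|_1$ and $\frac1n\|\hat q-q\|_1$ [15]. Replacing real estimates by their normalized ranks at most doubles $\|\hat q-q\|_1$. Hence upper bounds for all items imply upper bounds for the Kendall error.

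### A. Proof of Theorem 1

A chain of cost below $1$ has at most $n$ patches, so the algorithm uses at most $n^2$ patches for $v$. Except with probability $2n^{-7}$, two things hold. Theorem 4 applies to all these patches, and every overlap $O$ meets every subinterval of $[0,1]$ of length $n^\delta/|O|$.

On this event,
$$|x_{v_i}-x_{v_{i-1}}|\le\frac{2n^\delta}{k_i}+\frac{n^\delta}{|V_i\cap V_{i+1}|}.$$
Otherwise, some member of the overlap would be sorted strictly between the two markers. Hence $I_u=\mathbf 1\{x_u\le x_v\}$ unless $|x_u-x_v|\le2n^\delta d^+(v,u)$. Wrong indicators contribute at most $4n^\delta\sum_u\omega_ud^+(v,u)$ to the risk.

With correct indicators, the error is
$$\sum_u(\omega_u-\tfrac1n)(\mathbf 1\{x_u\le x_v\}-x_v).$$
Given $x_v$, the terms with $u\ne v$ are independent and centered. The second moment is therefore at most $\|\omega-\frac1n\mathbf 1\|_2^2$. Finally, $\varepsilon_v(d^+)\ge1/(4n)$ absorbs the failure probability. ∎

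### B. Proof of Theorem 2

Write $d=d^-$ and $\varepsilon_v=\varepsilon_v(d)$.

**One item.** Let $\psi_u=\min\{d(v,u),r\}$, with mean $\bar\psi$. We choose $r\le1$ so that $\|\psi-\bar\psi\mathbf 1\|_2\le1$ and $\varepsilon_v\le2\bar\psi$.

If $r=1$ meets the first condition, uniform weights give the second. Otherwise, by continuity, choose $r$ so that the norm equals $1$, and set
$$\omega_u=\frac{r-\psi_u}{n(r-\bar\psi)}.$$
These weights decrease with $\psi_u$ and vanish when $d(v,u)\ge r$. So $\sum_u\omega_ud(v,u)\le\bar\psi$. Moreover, $1=\sum_u(\psi_u-\bar\psi)^2\le n\bar\psi(r-\bar\psi)$, which gives
$$\big\|\omega-\tfrac1n\mathbf 1\big\|_2=\frac1{n(r-\bar\psi)}\le\bar\psi.$$

Apply Theorem 5 with $\phi=0$ and $\phi'=\bar\psi\mathbf 1-\psi$. Here $\Delta_v=\bar\psi$, $\sum_u\Delta_u=0$ and $\|\Delta\|_1\le2n\bar\psi$. Thus $3R_v\ge\kappa\bar\psi/7\ge\kappa\varepsilon_v/14$.

**Kendall error.** We need one adversary that harms many items at once. Let
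$$s_v=\sup\big\{r:|B(v,r)|\le\min\{n/2,r^{-2}\}\big\}\in[1/n,1].$$
We first show that $\sum_v\varepsilon_v\lesssim\sum_vs_v$.

Call $v$ *central* if $|B(v,2s_v)|>n/2$. If $v$ is not central, then $|B(v,2s_v)|>(2s_v)^{-2}$, so $\varepsilon_v\le4s_v$. If $v$ is central, then $\varepsilon_v\le2s_v+\sqrt{2/n}$. Let $o$ minimize $s_v$. The claim follows unless $s_o<\frac12n^{-1/2}$, in which case $o$ is central.

In that case, put $N(t)=\#\{u:d(o,u)>t\}$. Let $t$ be the least number of the form $2^is_o$, $i\ge1$, with $t^2N(t)>1$. Take $t=\infty$ if there is none. Then $t\ge4s_o$.

Let $t'<t$ have the same form, and suppose $d(o,u)>2t'$. The ball $B(u,t')$ then has at most $N(t')\le\min\{n/2,t'^{-2}\}$ items, so $s_u\ge t'$. Together with $s_u\ge s_o$, this gives $s_u\ge\frac14\min\{d(o,u),t\}$ for all $u$. Uniform weights on $B(o,t)$ now yield
$$n\varepsilon_o\le2\sum_{u\in B(o,t)}d(o,u)+\sqrt{2N(t)}\le2\sum_u\min\{d(o,u),t\}\le8\sum_us_u.$$
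For central $v$, the balls $B(v,2s_v)$ and $B(o,2s_o)$ intersect. Hence $\varepsilon_v\le\varepsilon_o+d(v,o)\le\varepsilon_o+4s_v$, which proves the claim.

Next choose a dyadic $r$ such that $Z=\{v:r<s_v\le2r\}$ satisfies $r|Z|\gtrsim\sum_vs_v/\log n$. Put $t=r/(C\log n)$. Every $n$-point metric has a random partition into parts of diameter at most $r$ in which each ball $B(v,t)$ lies inside one part with probability at least $\frac12$ [16]. Fix a partition in which this holds for at least half of $Z$.

Each part $U$ that meets $Z$ has $|U|\le\min\{n/2,r^{-2}\}$. For these parts, let $f_U(u)=\min\{t,d(u,V\setminus U)\}$. The adversary draws independent fair bits $\theta_U$ and plays $\mathcal A_\phi$ with $\phi=\sum_U\theta_Uf_U$, which is admissible.

Let $v\in Z$ satisfy $B(v,t)\subseteq U$. Switching $\theta_U$ from $0$ to $1$ gives $\Delta=f_U$. Here $\|\Delta\|_2\le1$, $\Delta_v=t$, and the mean of $\Delta$ is at most $t/2$. By Theorem 5, the risk at $v$, averaged over the bits, is $\gtrsim\kappa t$. Summing over these items gives
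$$R_{\rm KT}\gtrsim\frac{\kappa}{n\log^2n}\sum_v\varepsilon_v.\qquad∎$$

### C. Proof of Theorem 3

The lower bound follows from Theorem 2 and Lemma 1. For the upper bound, let $k=c(v)$. We may assume $k>\Lambda$.

We first note that a graph on $p\le n$ vertices with no patch of strength $k'$ has at most $2k'p$ edges. As in [17], repeatedly delete vertices of degree below $k'$, and split components along cuts of conductance below $1/\Lambda$. No edge survives. Vertex deletions remove at most $k'p$ edges. Charge each cut to the edge ends on its side of smaller volume. Each end is charged at most $1/\Lambda$, at most $2\log_2n$ times. So the cuts remove at most half of the edges.

Suppose an item lies in a patch $H$ of strength $k/\Lambda$. Estimate its position by its normalized rank within $V(H)$. By Theorem 4 and the Dvoretzky–Kiefer–Wolfowitz inequality, all these errors are at most $n^\delta k^{-1/2}$, except with probability $O(n^{-8})$.

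Let $Z$ be the set of items of the $k$-core that have not yet been estimated. It contains at most $2k|Z|/\Lambda$ edges. So all but $8|Z|/\Lambda$ of its items have at least $k/2$ estimated neighbors. Estimate these by Lemma 2, and repeat. The neighbor sets used depend only on $G$.

There are $O(\sqrt{\log n})$ rounds, and each multiplies the error by a constant. Since $\mathbb E|x_v-q_v|\lesssim n^{-1/2}$, we obtain $R_v\preceq k^{-1/2}$.

Finally, the peeling order shows that the items with $c(v)<k$ have average degree below $2k$. Hence $\#\{v:c(v)<k\}\le2\#\{v:\deg(v)<4k\}$. Integrating over $k$ gives $\sum_vc(v)^{-1/2}\lesssim\sum_v\max\{1,\deg(v)\}^{-1/2}$. ∎

### D. Proof of Proposition 1

Without the adversary, each relay step can be measured without bias. As in the multistage method of [2], we reduce the variance by discarding comparisons that a pilot order has already decided.

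Let $L=\lceil\sqrt s\rceil$. Number $L+1$ consecutive blocks, starting from the block of $v$. Split block $j$ into fixed parts $A_j,C_j,W_j$ of size at least $s/4$, with $v\in A_1$. Sort the cliques $A_j\cup A_{j+1}\cup C_j$ and $W_j\cup C_j$.

Set $u_1=v$, and let $u_{j+1}$ be a member of $A_{j+1}$ nearest to $u_j$ in the first order. The markers are independent of the positions in all the sets $W_j$. No comparison between a marker and these sets has been used.

Call $w\in W_j$ *near* if the numbers of items of $C_j$ preceding $w$ and $u_j$, in their respective orders, differ by at most $Cn^\delta$. By Theorem 4 and Chernoff's bound, the following hold for all $j$, except with probability $n^{-7}$:

* $|x_{u_{j+1}}-x_{u_j}|\lesssim n^\delta/s$;
* every $w\in W_j$ between the two markers is near;
* only $O(n^\delta)$ items of $W_j$ are near.

Let $Z_{uw}=(\mathbf 1\{u\text{ is reported above }w\}-\frac12+\lambda)/(2\lambda)$. Its conditional mean is $\mathbf 1\{x_w<x_u\}$. Define
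$$p_j=\frac1{|W_j|}\sum_{w\in W_j}Z_{u_jw},\qquad D_j=\frac1{|W_j|}\sum_{\text{near }w\in W_j}(Z_{u_{j+1}w}-Z_{u_jw}),$$
and output $\hat q_v=\frac1L\sum_{j\le L}\big(p_j-\sum_{i<j}D_i\big)$. Then
$$\hat q_v-x_v=\frac1L\sum_{j\le L}(p_j-x_{u_j})-\sum_{j<L}\Big(1-\frac jL\Big)\big(D_j-x_{u_{j+1}}+x_{u_j}\big).$$

The first sum has second moment $O(1/(Ls))$. On the good event, the second sum splits into two parts.

* The sampling error of the fractions of $W_j$ lying between the markers. Given the positions and reports on the $A$ and $C$ parts, its terms are independent and centered.
* The noise on the near comparisons. Given all positions and pilot orders, its terms are independent and centered.

Each part has second moment $O(Ln^\delta/s^2)$. The estimator is $O(L)$, so the bad event is negligible. Thus $\mathbb E|\hat q_v-q_v|\lesssim n^\delta s^{-3/4}+n^{-1/2}$, and $s^{-3/4}=n^{-3/8}$. ∎

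### E. Proof of (2)

The index $h_u$ is nonincreasing in $u$. The expected number of neighbors of $w$ with smaller index is at most $\sum_{j<w}h_w/j$. With high probability, this number is $O(h_w\log n)$ for every $w$. Apply this to the item of largest index in the $c(u)$-core. It gives $c(u)\lesssim h_u\log n$, and therefore $d^-(u,w)\succeq h_u^{-1}+h_w^{-1}$.

Suppose $h_u\ge\log^2n$, and let $j\ge h_u$ attain the maximum that defines $h_u$. By monotonicity, the graph on $[j]$ contains an Erdős–Rényi graph with edge probability $h_u/j$. With high probability, that graph has minimum degree at least $h_u/2$ and constant spectral gap [18], and $u$ has at least $h_u/2$ neighbors in $[j]$. So $u$ lies in the span of a patch on $[j]$ of strength $h_u/2$.

The patches for $u$ and $w$ share at least $\min\{h_u,h_w\}$ items. Thus $d^+(u,w)\preceq h_u^{-1}+h_w^{-1}$. This also holds when either index is below $\log^2n$, since $d^+\le1$.

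Finally, $d^-\preceq d^+$ on every graph. Indeed, a patch of strength $k$ and its span lie in the $k$-core and have hop diameter $O(\Lambda\log n)$. ∎
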